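# Adaptive Capacity Allocation with Arbitrary Censored Demand: Optimal Regret for One Resource and for Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager allocates capacity among $N$ fare classes in each of $T$ selling seasons and observes only sales. Existing learning guarantees for this problem assume that demands are independent across classes, identically distributed across seasons, and arrive in a fixed order. We show that none of these assumptions is needed. For every sequence of requests, our algorithm earns within $\tilde O(\sqrt{NT})$ of the best nested protection levels in hindsight, and this rate is optimal up to logarithmic factors. The proof splits capacity into buckets, each of which reveals all the demand relevant to it for as long as it is not empty.

With multiple resources, the answer changes. When products arrive in a fixed order with arbitrary demands, regret $\tilde O(T^{3/5})$ is attainable in every network, and no exponent below $3/5$ is valid for all networks.

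## 1 Introduction

Airlines and hotels reserve capacity for high-fare customers by setting protection levels. When the demands of the fare classes are independent, have known distributions, and arrive from the lowest fare to the highest, nested protection levels are optimal (Brumelle and McGill 1993). Robinson (1995) treats other fixed orders. See Talluri and van Ryzin (2004) for an overview.

In practice the distributions are unknown, and rejected requests often leave no record. Van Ryzin and McGill (2000) and Kunnumkal and Topaloglu (2009) learn protection levels by stochastic approximation. Huh and Rusmevichientong (2006; see also 2014), whose paper is our starting point, obtain regret of order $\sqrt T$ by gradient ascent on a concave umbrella of the expected revenue. Their constant is exponential in $N$ and depends on a bound $M$ on the demand densities. Agarwal et al. (2024) obtain polynomial dependence on $N$ and on the capacity $C$ for integer demands. All these guarantees rely on independence and stationarity. Yet one event can raise demand in several classes, markets drift, and bookings interleave.

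Ball and Queyranne (2009) and Lan et al. (2008) dispense with a probability model. They compare a single season with a clairvoyant seller and do not learn across seasons. Learning from arbitrary censored demand is known to be possible for the newsvendor and its multi-retailer version (Lugosi et al. 2017), and for dark pools (Agarwal et al. 2010). In those problems, each demand is censored at a quantity that the manager selects. In capacity allocation, it is censored at a level that depends on the other demands.

Our first contribution is to determine, up to logarithmic factors, the regret of learning nested protection levels with no assumption on demand. It is $\sqrt{NT}$, for any order of arrival.

Our second contribution concerns multiple resources, one of two directions that Huh and Rusmevichientong leave open. The optimal exponent of $T$ over all networks is $3/5$. A network with six resources already rules out $\sqrt T$ regret.

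Our third contribution concerns their other direction, non-monotonic fares, where protection levels need not be nested. The exponent remains $1/2$, but exponential dependence on $N$ becomes unavoidable. To our knowledge, all three results are new.

**Table 1:** Total regret from sales data, with the highest fare equal to one.

| Source | Control | Demand | Regret |
|---|---|---|---|
| Huh and Rusmevichientong | Nested levels | Independent, stationary, low fares first | $O(C(2+MC)^{N-2}\sqrt T)$ |
| Agarwal et al. | One resource | Independent, stationary, integer, fixed order | $\tilde O(NC^{5/2}\sqrt T)$ |
| Theorem 1 | Nested levels | Arbitrary, any order | $\tilde\Theta(C\sqrt{NT})$ |
| Theorem 10 | Non-nested levels | Arbitrary, fixed order | $2^{\Theta(N)}\tilde\Theta(C\sqrt T)$ |
| Theorem 2 | Networks | Arbitrary, fixed order | $\tilde O(T^{3/5})$, exponent sharp |

Section 2 states the main results. Sections 3–5 develop and analyze the single-resource algorithm, and Section 6 compares it with the umbrella method. Section 7 treats networks and non-monotonic fares. The lower bounds are proved in Appendix C.

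## 2 Problem Formulation and the Main Results

### 2.1 A Single Resource

There are $N\ge2$ classes with fares $f_1\ge\dots\ge f_N>0$. Each season starts with capacity $C$. A *request stream* is a right-continuous step function $\omega:[0,\ell)\to\{1,\dots,N\}$. A step of length $d$ and value $k$ is a request for $d$ units of class $k$, and may be accepted in part.

A vector $y$ of *nested protection levels* satisfies $0=y_0\le y_1\le\dots\le y_N=C$. Requests are accepted as they arrive, subject to the following booking limits: for every $j$, total sales to classes $j,\dots,N$ may not exceed $C-y_{j-1}$. Let $R(y,\omega)$ be the revenue. When classes arrive in the order $N,\dots,1$, this is the rule studied by Huh and Rusmevichientong.

The streams $\omega_1,\dots,\omega_T$ are arbitrary and fixed in advance. Random streams are covered by conditioning. Season $t$ proceeds as follows.

1. The manager chooses nested levels $Y_t$, possibly at random, using earlier observations.
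2. The stream $\omega_t$ arrives, and she earns $R(Y_t,\omega_t)$.
3. She observes her sales in the order in which they were booked, and nothing else.

Her regret is
$$\mathrm{Reg}_T=\sup_y\sum_{t=1}^TR(y,\omega_t)-E\sum_{t=1}^TR(Y_t,\omega_t).$$
Define
$$\Lambda=\min\{N,\,1+\log T\},\qquad \Gamma=\sum_{m\ge0}\sqrt{\log(1+N2^{-m})}.$$
Then $\Gamma\ge2$, and splitting the sum at $m=\log_2N$ gives $\Gamma=O(\log^{3/2}N)$.

**Theorem 1.**

*(i) There is an algorithm such that, for all request streams,*
$$\mathrm{Reg}_T\le30\,f_1C\,\Gamma\sqrt{\Lambda NT}.$$

*(ii) Let $N\ge13$, $T\ge N^7$, and $f_2=\dots=f_N=f_1/2$. Every algorithm has expected regret at least $f_1C\sqrt{NT}/160$ for some i.i.d. sequence of streams in which classes arrive in the order $N,\dots,1$.*

For fixed $N$, the upper bound is $O(\sqrt T)$ with no logarithmic factor. The tied fares in (ii) are inessential, since moving the fares by at most $1/T$ changes the regret by at most $2C$.

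### 2.2 Multiple Resources

In a network, resource $i$ has capacity $C_i$. Each unit of product $k$ earns a fixed fare and uses one unit of every resource in a nonempty set $I_k$. Products arrive in the order $1,\dots,N$, with arbitrary fares and demands $d_k\ge0$. Let $\bar R$ bound the revenue of a season.

A *policy* offers product $k$ a quantity $c_k$. The offer may depend on the earlier sales of the season and may not exceed the remaining amount $x_i$ of any $i\in I_k$. The manager observes only the sales $u_k=\min\{d_k,c_k\}$. A *protection-level policy* offers
$$c_k=\min_{i\in I_k}(x_i-y_{ik})^+,\qquad y_{ik}\in[0,C_i].$$
The manager may use any policy in each season. Regret against a class of policies is defined as above.

**Theorem 2.**

*(i) Let $\Pi$ be any finite class of policies, and let $L=1+\lceil\log_2|\Pi|\rceil$. There is an algorithm whose regret against $\Pi$ is at most $\bar R(10L)^{N+1}T^{3/5}$ for all demand sequences. In any fixed network, regret $O(T^{3/5}\log^{N+1}T)$ against all protection-level policies is attainable using only such policies.*

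*(ii) For every $r\ge3$, there is a network with $2r$ resources and $5r+1$ products, and a constant $c_r>0$, with the following property. For all large $T$, every algorithm has expected regret at least*
$$c_r\,T^{3r/(5r+2)}$$
*against protection-level policies for some i.i.d. sequence of demand vectors.*

The exponent in (ii) is $9/17$ when $r=3$ and tends to $3/5$.

## 3 Exponential Weights: Preliminaries

Let $g_1,\dots,g_T$ be functions on a finite set $\mathcal X$, and write $\mathcal L_t=\sum_{s<t}g_s$. If $p_t\propto e^{\eta\mathcal L_t}$ and $\eta|g_t|\le1$, then the standard analysis (Auer et al. 2002) gives, for every $x$,
$$\sum_t\big(g_t(x)-E_{p_t}g_t\big)\le\frac{\log|\mathcal X|}\eta+\eta\sum_tE_{p_t}g_t^2.\tag{1}$$

To obtain the right dependence on $N$, we need a multiscale version. We apply the nested exponential weights of Martin et al. (2022) to a hierarchy of partitions, in the spirit of the chaining method of Cesa-Bianchi et al. (2017).

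Take successively finer partitions of $\mathcal X$, from $\{\mathcal X\}$ at depth $0$ to the singletons. Their cells form a tree. Suppose that a cell of depth $m$ has at most $n_m$ children, and fix rates $\eta_m>0$. For a score function $\mathcal L$, set $\Phi_{\{x\}}=\mathcal L(x)$ at the leaves. At a cell $v$ of depth $m$, set
$$\Phi_v=\eta_m^{-1}\log\big(\text{average of }e^{\eta_m\Phi_c}\text{ over the children }c\text{ of }v\big).$$
Let $p[\mathcal L]$ be the distribution obtained by descending from the root and choosing each child with probability proportional to $e^{\eta_m\Phi_c}$.

Let $\mathrm{osc}_m(g)$ be the largest difference between two values of $g$ within a cell of depth $m$. Let
$$V_m(p,g)=\tfrac12E\big(g(x)-g(x')\big)^2,$$
where $x\sim p$ and $x'$ is drawn from $p$ conditioned on the depth-$m$ cell of $x$. Both points have marginal law $p$, and $V_m$ is the average within-cell variance.

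**Lemma 3.** *Let $p_t=p[\mathcal L_t]$. If $\sum_m\eta_m\mathrm{osc}_m(g_t)\le1$ for every $t$, then for every $x$,*
$$\sum_t\big(g_t(x)-E_{p_t}g_t\big)\le\sum_m\frac{\log n_m}{\eta_m}+\frac e2\sum_t\sum_m\eta_mV_m(p_t,g_t).$$

The proof is in Appendix A.

## 4 Decomposition of the Revenue Function into Buckets

In Sections 4 and 5, we rescale so that $C=f_1=1$.

We use a familiar description of nesting. Place $a_j(y)=y_j-y_{j-1}$ units in *bucket* $j$. Serve a request of class $k$ from the first nonempty bucket among $k,k+1,\dots,N$, and reject it if there is none.

Fix a stream. Let $x_j(y,s)$ be the content of bucket $j$ at position $s$, and define
$$\chi_j(y,s)=1[x_j(y,s)>0],\qquad\rho_j(y,s)=1[\text{bucket }j\text{ serves the request at }s].$$
Then $\chi_j$ is nonincreasing in $s$, $\rho_j\le\chi_j$, and $\partial x_j/\partial s=-\rho_j$ almost everywhere. Let $e^j$ be the vector of levels that places all capacity in bucket $j$.

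**Lemma 4.**

*(i) The buckets accept exactly the requests that the levels $y$ accept. Thus*
$$R(y,\omega)=\sum_j\int f_{\omega(s)}\rho_j(y,s)\,ds.$$

*(ii) The evolution of bucket $j$ is determined by $y$ and the subsequence of requests of classes $1,\dots,j$.*

*(iii) If $\chi_j(y,s)=1$, then all requests of classes $1,\dots,j$ up to position $s$ are accepted under $y$, and $\chi_j(e^j,s)=1$.*

Parts (ii) and (iii) are the central observation. Until the manager's own bucket $j$ is empty, her sales contain everything needed to simulate bucket $j$ under *every* vector of levels.

We also need a stability bound that does not grow with $N$.

**Lemma 5.** *If $\|y-y'\|_\infty\le\varepsilon$, then $|R(y,\omega)-R(y',\omega)|\le2\varepsilon$. Moreover, for every $j$ and every interval $I$,*
$$\Big|\int_If_{\omega(s)}\big(\rho_j(y,s)-\rho_j(y',s)\big)\,ds\Big|\le16\varepsilon.$$

Both lemmas are proved in Appendix B.

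## 5 The Bucket-Weighted (BW) Algorithm

### 5.1 Description of the Algorithm

**Initialization.** Let $\mathcal X$ consist of the nested vectors whose coordinates are multiples of $1/T$. At depth $m$, divide $[0,1]$ into $2^m$ dyadic intervals. Two vectors share a cell if each of their coordinates lies in the same interval. Set
$$\eta=\frac1{16\sqrt{\Lambda NT}},\qquad\eta_m=2^m\eta\sqrt{\log(1+N2^{-m})},\qquad\gamma=32N\Gamma\eta.$$
Let $h_j(y)=a_j(y)+1/N$, so that $\sum_jh_j(y)=2$.

If $\gamma>1/2$, then $T<2\gamma T\le4\Gamma\sqrt{NT}$, and any algorithm satisfies Theorem 1(i). We therefore assume $\gamma\le1/2$.

**Algorithm.** In season $t$:

1. Let $p_t=p[\sum_{s<t}\hat R_s]$ and $q_t=(1-\gamma)p_t+\gamma\,\mathrm{Unif}\{e^1,\dots,e^N\}$.
2. Implement $Y_t\sim q_t$ and record the sales.
3. For every $y\in\mathcal X$, compute
$$\hat R_t(y)=\sum_{j=1}^Nh_j(Y_t)\int\frac{\chi_j(Y_t,s)}{G_j(s)}f_{\omega_t(s)}\rho_j(y,s)\,ds,\tag{2}$$
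where $G_j(s)=E_{Y\sim q_t}[h_j(Y)\chi_j(Y,s)]$.

Every integral involving $G_j$ is restricted to $\{s:\chi_j(e^j,s)=1\}$. By Lemma 4(iii), all $\chi_j$ and $\rho_j$ vanish outside this interval. On it, $G_j$ is nonincreasing and at least $\gamma/N$.

### 5.2 Observability

By replaying her sales, the manager finds the point at which her bucket $j$ became empty, if it did. By Lemma 4(iii), her sales to classes $1,\dots,j$ before that point form an exact initial segment of the requests of those classes. Only this segment contributes to the $j$th integral in (2). By Lemma 4(ii), she can compute $\rho_j(y,\cdot)$ and $\chi_j(y,\cdot)$ along it for every $y$, and hence also $G_j$.

Thus (2) uses only sales. It is a form of inverse probability of censoring weighting (Robins and Rotnitzky 1992), in which the weights are computed exactly from the manager's own randomization.

### 5.3 Analysis of the BW Algorithm and Proof of Theorem 1(i)

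Fix a season, condition on the past, and omit $t$. Define
$$W(y)=\sum_j\int\frac{\rho_j(y,s)}{G_j(s)}\,ds.$$

**Lemma 6.** *Let $\|y-y'\|_\infty\le\varepsilon$. Then:*

*(i) $E\hat R(y)=R(y,\omega)$;*

*(ii) $|\hat R(y)-\hat R(y')|\le32\varepsilon N/\gamma$;*

*(iii) $E(\hat R(y)-\hat R(y'))^2\le64\varepsilon\,(W(y)+W(y'))$;*

*(iv) $E_pW\le2\Lambda N$.*

**Proof.** Part (i) follows from Lemma 4(i) and the definition of $G_j$.

Write $g_j(s)=f_{\omega(s)}(\rho_j(y,s)-\rho_j(y',s))$. Then
$$\hat R(y)-\hat R(y')=\sum_jh_j(Y)Z_j,\qquad Z_j=\int\chi_j(Y,s)\frac{g_j(s)}{G_j(s)}\,ds.$$
Substitute $1/G_j(s)=\int_0^{N/\gamma}1[1/G_j(s)>u]\,du$. For each $u$, the set on which $\chi_j(Y,s)=1$ and $1/G_j(s)>u$ is an interval. Lemma 5 gives $|Z_j|\le16\varepsilon N/\gamma$, which proves (ii).

For (iii), the Cauchy–Schwarz inequality gives $(\sum_jh_jZ_j)^2\le2\sum_jh_jZ_j^2$. Since $\chi_j$ is nonincreasing,
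$$E[h_j(Y)\chi_j(Y,s)\chi_j(Y,s')]=G_j(\max\{s,s'\}).$$
Expanding the square and applying Lemma 5, we obtain
$$E[h_j(Y)Z_j^2]=2\int\frac{g_j(s)}{G_j(s)}\Big(\int_s^\ell g_j(s')\,ds'\Big)ds\le32\varepsilon\int\frac{\rho_j(y,s)+\rho_j(y',s)}{G_j(s)}\,ds.$$
Summing over $j$ proves (iii).

For (iv), we bound $G_j$ in two ways. First, $h_j\ge1/N$ gives $G_j\ge E_p\rho_j/(2N)$. Also, $E_p\rho_j$ vanishes outside the requests served under $e^j$, which have total length at most one. Hence $E_pW\le2N^2$.

Second, let $\bar x_j(s)=E_px_j(y,s)$. Then $G_j\ge\bar x_j/2+\gamma/N$ and $\bar x_j'=-E_p\rho_j$. Since $\sum_j\bar x_j(0)=1$, integration and concavity give
$$E_pW\le2\sum_j\log\Big(1+\frac{N\bar x_j(0)}{2\gamma}\Big)\le2N\log\Big(1+\frac1{2\gamma}\Big).$$
This is at most $2N(1+\log T)$, because $\gamma\ge T^{-1/2}$. ∎

**Proof of Theorem 1(i).** Consider a cell of depth $m$, and let $k_i$ be the number of coordinates in the $i$th dyadic interval. Because the coordinates are ordered, a child is determined by how many of them lie in the lower half of each interval. The number of children is therefore at most
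$$\prod_i(1+k_i)\le(1+N2^{-m})^{2^m}.$$
Consequently,
$$\sum_m\frac{\log n_m}{\eta_m}\le\frac\Gamma\eta,\qquad\sum_m\eta_m2^{-m}\le\Gamma\eta.$$

Lemma 6(ii) and the choice of $\gamma$ verify the hypothesis of Lemma 3 for $g_t=\hat R_t$. Parts (iii) and (iv) give $EV_m(p_t,\hat R_t)\le128\cdot2^{-m}\Lambda N$.

Take expectations in Lemma 3 and use Lemma 6(i). Sampling from $q_t$ instead of $p_t$ costs at most $\gamma T$. Rounding the benchmark down to $\mathcal X$ costs at most $2$, by Lemma 5. Thus
$$\mathrm{Reg}_T\le2+\gamma T+\frac\Gamma\eta+64e\,\Lambda N\Gamma\eta T\le2+\Big(16+\frac{206}{16}\Big)\Gamma\sqrt{\Lambda NT}\le30\,\Gamma\sqrt{\Lambda NT}.\qquad∎$$

For indivisible seats, take $\mathcal X$ to be the integer vectors before rescaling. The same proof gives the same bound against integer levels, using only integer levels.

## 6 Comparison to Huh and Rusmevichientong (2006)

In their model, some nested vector is optimal among all booking policies. Theorem 1(i) therefore bounds regret against their benchmark too. It removes the density bound and replaces the exponential factor by $\Gamma\sqrt{\Lambda N}$. With dependent demands, our benchmark is the best fixed nested vector. Their faster rates under a curvature assumption are a separate matter.

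Their algorithm has the advantage of speed. The BW Algorithm enumerates up to $(T+1)^{N-1}$ vectors, so it is polynomial only for fixed $N$. Without independence, a cost of this kind is unavoidable.

**Proposition 7.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm for the problem of Section 2.1 runs in time polynomial in $N,C,T$ and has regret at most $f_1\,\mathrm{poly}(N,C)\,T^{1-\alpha}$ for a constant $\alpha>0$. This holds even for i.i.d. seasons with integer demands arriving in the order $N,\dots,1$.*

The proof is in Appendix D.

## 7 Extensions

We turn to the model of Section 2.2 and rescale so that $\bar R=1$.

### 7.1 An Inclusion–Exclusion Identity

Fix a demand vector $d$. Product $k$ *sells out* if $d_k\ge c_k$. The manager sees which products sell out, and she sees the demands of all the others.

For $U\subseteq\{1,\dots,N\}$, let $d^U$ agree with $d$ on $U$ and be infinite elsewhere. Let $c_k^U(\pi)$ and $R^U(\pi)$ be the offers and the revenue of policy $\pi$ on $d^U$. They depend on $d$ only through $(d_k)_{k\in U}$. For $U\subseteq S$, define
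$$g^U(\pi)=\prod_{k\in U}1[d_k<c_k^U(\pi)]\prod_{k\notin U}1[d_k\ge c_k^U(\pi)],\qquad g^{U,S}(\pi)=\prod_{k\in S}1[d_k<c_k^U(\pi)].$$
The *probe* $S$ is the protection-level policy that offers as much as possible to products in $S$ and nothing to the rest.

**Lemma 8.**

*(i) $g^U(\pi)=1$ exactly when $U$ is the set of products that do not sell out under $\pi$. Moreover,*
$$R(\pi,d)=\sum_UR^U(\pi)g^U(\pi),\qquad g^U=\sum_{S\supseteq U}(-1)^{|S\setminus U|}g^{U,S}.$$

*(ii) If $g^{U,S}(\pi)=1$ for some $\pi$ and $U\subseteq S$, then no product in $S$ sells out under the probe $S$.*

**Proof.** Under either condition in (i), induction on $k$ shows that $\pi$ makes the same offers and sales on $d$ and on $d^U$. This proves the equivalence and the first identity. The second follows by expanding $1[d_k\ge c]=1-1[d_k<c]$.

For (ii), policy $\pi$ on $d^U$ sells at least $d_l$ units of each $l\in S$. The probe sells at most these amounts and nothing else. It therefore has at least as much of every resource left at each stage, and its offer to $k\in S$ is at least $c_k^U(\pi)>d_k$. ∎

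### 7.2 Multiple Resources and Proof of Theorem 2(i)

By Lemma 8, probes alone can evaluate every policy, but they may lose revenue. We estimate a smoothed version of $g^U$ from ordinary seasons and use probes only for the remainder.

The smoothing is a regularized form of the least-squares estimator for linear bandits (Dani et al. 2007), applied to the classical dyadic decomposition of orthants. Castiglioni et al. (2026) establish a related dimension-free exponent for estimating distribution functions from one-bit queries.

**Lemma 9.** *Fix $U$, a distribution $p$ on $\Pi$, and $\lambda>0$. There is a kernel $\kappa^U$ on $\Pi\times\Pi$, depending on $d$ only through $(d_k)_{k\in U}$, such that*
$$|\kappa^U|\le L^N/\lambda,\qquad E_{p\otimes p}(\kappa^U)^2\le L^N/\lambda.$$
*Moreover, for every $S\supseteq U$, the remainder*
$$\delta^{U,S}(\pi)=g^{U,S}(\pi)-E_{\pi'\sim p}\big[\kappa^U(\pi,\pi')g^{U,S}(\pi')\big]$$
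*satisfies $|\delta^{U,S}|\le L^N$ and $E_p(\delta^{U,S})^2\le\lambda L^N$.*

**Proof.** For each $k$, rank the policies by $c_k^U$, breaking ties by a fixed rule. This maps each policy to a point of $\{1,\dots,2^{L-1}\}^N$. Let $\phi(\pi)$ be the indicator vector of the products of dyadic intervals that contain this point. Then $\|\phi(\pi)\|^2=L^N$.

Each condition $d_k<c_k^U(\pi)$ selects a final segment of ranks. Such a segment is a disjoint union of at most $L$ dyadic intervals. Hence $g^{U,S}=\phi^\top\psi$ for some vector $\psi$ with $\|\psi\|^2\le L^N$.

Set $\Sigma=E_p\phi\phi^\top$, $A=(\Sigma+\lambda I)^{-1}$, and $\kappa^U(\pi,\pi')=\phi(\pi)^\top A\phi(\pi')$. Then $\delta^{U,S}=\lambda\phi^\top A\psi$. The two pointwise bounds follow from $\|A\|\le1/\lambda$. Finally,
$$E(\kappa^U)^2=\mathrm{tr}\big((\Sigma A)^2\big)\le\frac{\mathrm{tr}\,\Sigma}\lambda,\qquad E(\delta^{U,S})^2=\lambda^2\psi^\top A\Sigma A\psi\le\lambda\|\psi\|^2.\qquad∎$$

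**Proof of Theorem 2(i).** The bound is trivial for $T<6$. Otherwise, let $\gamma=T^{-2/5}\le1/2$ and $\lambda=T^{-1/5}$. Run exponential weights on $\Pi$. Given its current distribution $p$, act as follows.

- With probability $1-\gamma$, use $\pi'\sim p$. Observe the set $U$ of products that do not sell out, and set
$$\hat R(\pi)=\frac{R^U(\pi)\,\kappa^U(\pi,\pi')}{1-\gamma}.$$
- With probability $\gamma$, use a uniformly random probe $S$, and set
$$\hat R(\pi)=\frac{2^N}\gamma\sum_{U\subseteq S}(-1)^{|S\setminus U|}R^U(\pi)\,\delta^{U,S}(\pi).$$

The first estimate uses only the observed demands in $U$. The second is also observable. If a product in $S$ sells out, the estimate is zero by Lemma 8(ii). Otherwise, all demands in $S$ are known.

By Lemma 8(i), the first case contributes $\sum_UR^U(\pi)E_{\pi'}[\kappa^U(\pi,\pi')g^U(\pi')]$ to $E\hat R(\pi)$. The second contributes $R(\pi,d)$ minus this quantity. Thus $\hat R$ is unbiased.

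Lemma 9 gives $|\hat R|\le(4L)^NT^{2/5}$ and
$$E\,E_p\hat R^2\le\frac{2^{N+1}L^N}\lambda+\frac{2^N}\gamma\sum_S4^{|S|}\lambda L^N\le2(10L)^NT^{1/5}.$$
Apply (1) with $\eta=T^{-3/5}/(2(10L)^N)$ and add $\gamma T$ for the probes. The regret is at most
$$\big(2L(10L)^N+2\big)T^{3/5}\le(10L)^{N+1}T^{3/5}.$$

For protection-level policies, round each $y_{ik}$ to a multiple of $C_i/T$. Changing the levels by at most $\varepsilon$ gives $|u_k-u_k'|\le\varepsilon+\sum_{l<k}|u_l-u_l'|$, so $|u_k-u_k'|\le2^{k-1}\varepsilon$. In a fixed network, rounding therefore costs $O(1)$ in total, and $L=O(\log T)$. ∎

### 7.3 Non-Monotonic Fares

With one resource, Section 2.2 is the model of Robinson (1995), with arbitrary demands. The levels need not be ordered. Take $\bar R$ to be $C$ times the highest fare.

**Theorem 10.**

*(i) With one resource, regret $O\big(\bar R\sqrt{10^NNT\log(T+1)}\big)$ against all protection-level policies is attainable for all demand sequences.*

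*(ii) Let $s=\lfloor(N-1)/128\rfloor\ge1$ and $T\ge16^s$. For suitable fares, every algorithm has expected regret at least $\bar R\,2^s\sqrt T/32$ for some i.i.d. sequence of demand vectors.*

**Proof of (i).** A product with demand $d$ and level $y$ changes the remaining capacity from $x$ to $\max\{x-d,\min\{x,y\}\}$. This is nondecreasing in $x$ and nonincreasing in $d$, so smaller demands lead to larger offers. Consequently, $g^{U,S}\le g^{S,S}$. Also, $g^{S,S}(\pi)=1$ implies that no product in $S$ sells out under $\pi$.

Let $\Pi$ use levels that are multiples of $C/T$. The capacity update is 1-Lipschitz in $(x,y)$ for the maximum norm, so rounding costs at most $2N$ in total.

Run exponential weights on $\Pi$. Use $\pi'\sim q=(1-\gamma)p+\gamma\,\mathrm{Unif}(\text{probes})$ and set
$$\hat R(\pi)=\sum_S\frac{g^{S,S}(\pi')}{E_qg^{S,S}}\sum_{U\subseteq S}(-1)^{|S\setminus U|}R^U(\pi)g^{U,S}(\pi),$$
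with $0/0=0$. The term for $S$ vanishes unless all demands in $S$ are observed. By Lemma 8, the estimate is unbiased, and every nonzero denominator is at least $\gamma2^{-N}$.

The inner sum has absolute value at most $2^{|S|}g^{S,S}(\pi)$. Hence $|\hat R|\le6^N/\gamma$ and, for $\gamma\le1/2$,
$$E\,E_p\hat R^2\le2^N\sum_S4^{|S|}\frac{E_pg^{S,S}}{E_qg^{S,S}}\le2\cdot10^N.$$
Take $\eta=\sqrt{\log|\Pi|/(10^NT)}$ and $\gamma=6^N\eta$. By (1), regret against $\Pi$ is at most $4\sqrt{10^NT\log|\Pi|}$. This bound is trivial if $\gamma>1/2$. ∎

Part (ii) is proved in Appendix C.3.

## 8 Concluding Remarks

Sales data suffice to learn nested protection levels at the square-root rate without a model of demand. Dropping nesting makes the constant exponential, and adding resources raises the worst-case exponent to $3/5$. We have not determined the exponent of each individual network, the exact logarithmic factors in Theorem 1, or the optimal rate when $N$ is large relative to $T$. Our model also assumes that rejected customers do not switch to another class.

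## A Proof of Lemma 3

We have $\Phi_{\rm root}(0)=0$. Following the path from the root to $x$ gives
$$\Phi_{\rm root}(\mathcal L)\ge\mathcal L(x)-\sum_m\frac{\log n_m}{\eta_m}.$$
It remains to bound the increase of $\Phi_{\rm root}$ in one step.

Fix $t$, and write $g=g_t$, $\varphi_v(u)=\Phi_v(\mathcal L_t+ug)$, and $p^u=p[\mathcal L_t+ug]$. At a cell $v$ of depth $m$, differentiation and induction give
$$\varphi_v'=E_{p^u}[g\mid v],\qquad\varphi_v''=E[\varphi_c''\mid v]+\eta_m\mathrm{Var}(\varphi_c'\mid v),$$
where $c$ is the random child under $p^u$. Also,
$$\frac d{du}\log p^u(c\mid v)=\eta_m(\varphi_c'-\varphi_v')\le\eta_m\mathrm{osc}_m(g).$$
The hypothesis therefore gives $p^u\le e\,p^0$ for $u\in[0,1]$.

Let $\bar g_m(x)$ be the mean of $g$ under $p^0$ on the depth-$m$ cell of $x$. Since $\mathrm{Var}(\varphi_c'\mid v)\le\mathrm{Var}_{p^u}(g\mid v)$,
$$\varphi_{\rm root}''(u)\le\sum_m\eta_mE_{p^u}(g-\bar g_m)^2\le e\sum_m\eta_mV_m(p^0,g).$$
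Apply Taylor's theorem and sum over $t$. ∎

## B Proofs of Lemma 4 and Lemma 5

Let $U_j(s)$ denote the sales to classes $j,\dots,N$ up to position $s$.

**Proof of Lemma 4.** Run the bucket rule and consider a request of class $k$. Suppose that some bucket with index at least $k$ is nonempty. For each $j\le k$, classes $j,\dots,N$ draw only on buckets $j,\dots,N$. Hence $U_j<C-y_{j-1}$, and no booking limit blocks the request.

Otherwise, let $j\le k$ be the smallest index such that buckets $j,\dots,N$ are all empty. Either $j=1$ or bucket $j-1$ has always been nonempty. Thus no class with index below $j$ has drawn on buckets $j,\dots,N$. So $U_j=C-y_{j-1}$, and this limit blocks the request. This proves (i).

Part (ii) is immediate from the rule. For (iii), every request of classes $1,\dots,j$ so far has been served by buckets $1,\dots,j$. These requests have total length at most $y_j-x_j(y,s)<1$, so they do not empty bucket $j$ under $e^j$. ∎

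**Proof of Lemma 5.** Compare two systems with booking limits $U_j\le b_j$ and $U_j'\le b_j'$, where $\|b-b'\|_\infty\le\varepsilon$. Their capacities may differ. In either system, if class $k$ is open, then classes $1,\dots,k$ have always been open.

Suppose that $U_j'-U_j$ is increasing at some position. Then a request of class $k\ge j$ is accepted under $b'$ and rejected under $b$. Let $i\le k$ be the smallest index with $U_i=b_i$. Then $U_i'-U_i\le\varepsilon$.

- If $i\le j$, all requests of classes $i,\dots,j-1$ have been accepted under $b'$. Hence $U_i'-U_j'\ge U_i-U_j$.
- If $i>j$, all requests of classes $j,\dots,i-1$ have been accepted under $b$. Hence $U_j-U_i\ge U_j'-U_i'$.

In both cases $U_j'-U_j\le\varepsilon$. This difference is continuous, piecewise linear, and initially zero, so it never exceeds $\varepsilon$. By symmetry, $|U_j'-U_j|\le\varepsilon$.

Cumulative revenue equals $f_1U_1-\sum_{j\ge2}(f_{j-1}-f_j)U_j$. It therefore differs between the systems by at most $2\varepsilon$ at every position. This proves the first claim.

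Buckets $1,\dots,j$ on their own form a system with booking limits $(y_j-y_{i-1})^+$, $1\le i\le N$. Replacing $y$ by $y'$ changes these limits by at most $2\varepsilon$, and their cumulative revenue by at most $4\varepsilon$. The cumulative revenue of bucket $j$ thus changes by at most $8\varepsilon$, and its revenue on an interval by at most $16\varepsilon$. ∎

## C Proofs of the Lower Bounds

Each construction has a base law $P_0$ for one season and finitely many alternatives $P_z$. The density of $P_z$ with respect to $P_0$ is $1+\theta\sigma\Psi^z$, where $0<\theta\le1/2$ and $|\Psi^z|\le1$. Here $\sigma=2H-1$, and $H\in\{0,1\}$ is the last demand of the season. Seasons are i.i.d.

We bound the average regret over $z$, so we may assume that the algorithm is deterministic. We reveal $\sigma$, and sometimes more, at the end of each season. Given the past, let $M_t^z$ be the conditional mean of $\Psi^z$ under $P_0$ given the observation in season $t$.

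**Lemma 11.** *Suppose that each $X_z\in[0,T]$ is determined by the history up to a stopping time $\tau\le T$, and that $\mathrm{avg}_zE_0\sum_{t\le\tau}(M_t^z)^2\le\mathcal I$. Then*
$$\mathrm{avg}_zE_zX_z\le\mathrm{avg}_zE_0X_z+T\theta\sqrt{\mathcal I/2}.$$

**Proof.** The observation in season $t$ has likelihood ratio $1+\theta\sigma M_t^z$, whose conditional mean is one. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, its conditional Kullback–Leibler divergence is at most $\theta^2E_0[(M_t^z)^2\mid\text{past}]$. Apply the chain rule to the stopped history, followed by Pinsker's and Jensen's inequalities. ∎

### C.1 Proof of Theorem 1(ii)

Take $C=f_1=1$, $n=N-1$, and $\beta=1/(2N)$. Number the low-fare classes $1,\dots,n$ in order of arrival, with cumulative booking limits $0=b_0\le b_1\le\dots\le b_n\le1$. The high-fare demand is $H$. If $w$ units are sold at the low fare, revenue is $H-\sigma w/2$.

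**Demands.** Under $P_0$, a season has one of two equally likely modes. The mode is revealed afterward.

- *Signal.* Draw $V$ uniformly from $\{0,\dots,n\}$. Low class $k$ has demand $1$ if $k\le V$, and $\beta$ otherwise. The sign $\sigma$ is fair and independent.
- *Penalty.* Draw $k$ uniformly from $\{1,\dots,n\}$. The other low classes have no demand. The pair $(d_k,H)$ is $(1/2,1)$ with probability $2/3$, and $(1,0)$ otherwise.

For each integer $i\in[N/4,3N/4]$, let $\Psi^i=1[V=i-1]-1[V=i]$ in signal mode, and $\Psi^i=0$ in penalty mode. There are at least $N/3$ alternatives. Set $\theta=\sqrt{N^3/T}/10$.

**Revenue.** When $V=v$, low-fare sales are $w_v=\min_{v\le k\le n}\{b_k+(n-k)\beta\}$. Since $2\min\{b,1/2\}-b=\min\{b,1-b\}$, expected revenue under $P_i$ is a constant plus
$$\frac\theta{4N}(w_i-w_{i-1})-\frac1{12n}\sum_k\min\{b_k,1-b_k\}.$$
We always have $w_i-w_{i-1}\le1-(n-i+1)\beta$. The limits $b_k=1[k\ge i]$ attain this value, which exceeds $1/2$, and pay no penalty.

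Let $J=\{k:b_k-b_{k-1}>\beta\}$. If $i\notin J$, then $V=i$ and $V=i-1$ produce identical sales. Every $k\in J$ except the largest satisfies $\beta<b_k<1-\beta$. Writing $J^*=|J|\,1[|J|\ge2]$, we find that the regret of a season under $P_i$ is at least
$$\frac\theta{8N}1[i\notin J]+\frac{J^*}{48N^2}.\tag{3}$$

**Information.** If $i\notin J$, then $M^i=0$. In all cases, $E_0(M^i)^2\le1/N$. If $J=\{i\}$, sales depend on $V$ only through $1[V\ge i]$, so
$$E_0(M^i)^2\le\frac1{2i(N-i)}\le\frac3{N^2}.$$

**Conclusion.** Stop just before $\sum_tJ_t^*$ would exceed $T/N$. Let $X_i=0$ if this happens, and let $X_i=\sum_t1[i\in J_t]$ otherwise. Lemma 11 applies with $\mathcal I=12T/N^3$. Since $\sum_iX_i\le T+T/N$ and $N\ge13$,
$$\mathrm{avg}_iE_iX_i\le\frac{3(N+1)}{N^2}T+\frac{\sqrt6}{10}T\le\frac T2.$$
If stopping occurs, the second terms of (3) sum to at least $T/(48N^3)$. This exceeds $\theta T/(8N)$ because $T\ge N^7$. Thus (3) always sums to at least $\theta(T-X_i)/(8N)$. The average regret is at least $\theta T/(16N)=\sqrt{NT}/160$. ∎

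### C.2 Proof of Theorem 2(ii)

**The network.** There are $r$ components. Each has a first and a second resource, both of capacity one.

| Product | Resources | Fare |
|---|---|---|
| $A_i$, $B_i$ | First resource of component $i$ | 1 |
| $G_i$ | First resource of component $i$ | 2 |
| $F_i$ | Both resources of component $i$ | 2 |
| $J$ | All second resources | $r$ |
| $S_i$ | Second resource of component $i$ | 2 |

The products $A_i,B_i,G_i,F_i$ arrive in that order for $i=1,\dots,r$. They are followed by $J$ and then by $S_1,\dots,S_r$.

**Demands.** Let
$$n=\lfloor T^{1/(5r+2)}\rfloor,\quad K=n^r,\quad h=\frac1{20(n+1)},\quad Z=\{20h,40h,\dots,20nh\}.$$
Assume $n\ge72$. On $[0,1]$, the function $\mathrm{dist}(c,Z)$ has slopes $\pm1$ and $2n-1$ kinks. Hence there are points $t_l\in(0,1]$ and weights $w_l$ such that
$$-\mathrm{dist}(c,Z)=\text{constant}+\sum_lw_l\min\{c,t_l\},\qquad W:=\sum_l|w_l|\le4n.$$

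Under $P_0$, the components are independent. Each has three equally likely modes, which determine $(d_A,d_B,d_G,d_F)$.

- *Mask:* $(1,1,0,1)$.
- *Signal:* $(\zeta+6h\xi,\ 1-\zeta+3h\xi',\ 0,\ 1)$, where $\zeta\in Z$ and the signs $\xi,\xi'$ are independent and uniform.
- *Penalty:* $(t_l,0,1[w_l<0],0)$, where $l$ is drawn with probability $|w_l|/W$.

Draw two further independent fair signs $\nu$ and $\sigma$. Product $J$ has demand $1-h$ if $\nu=1$, and $1$ otherwise. Every $S_i$ has demand $H$. After the season, we reveal which components were in penalty mode.

For $\zeta_0\in Z$, let $\psi_i(\zeta_0)=\xi_i\xi_i'$ if component $i$ is in signal mode with $\zeta_i=\zeta_0$, and let $\psi_i(\zeta_0)=0$ otherwise. The $K$ alternatives $z\in Z^r$ are given by
$$\Psi^z=\nu\prod_i\psi_i(z_i),\qquad\theta=\frac{12^{-r}}4\sqrt{K^3/T}.$$
Since $T\ge K^5n^2$, we have $\theta\le1/(12nrK)$. Given the past, everything that precedes the products $S_i$ has the same law under $P_z$ as under $P_0$.

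**Revenue.** Put $Q_i=u_{A_i}+u_{B_i}+2u_{G_i}+u_{F_i}$. Since $u_{S_i}\le H(1-u_{F_i}-u_J)$, revenue is at most
$$r+\sum_iQ_i+\sigma\sum_i(1-u_{F_i}-u_J).\tag{4}$$

Outside penalty mode, $Q_i=1-e_i$, where $e_i$ is the unsold amount of the first resource. In penalty mode, set $e_i=0$. There,
$$Q_i\le2d_{G_i}+\mathrm{sign}(w_l)\min\{c_{A_i},t_l\}.$$
The offer $c_{A_i}$ is independent of the demands of component $i$. Thus, for a constant $\bar Q$,
$$EQ_i\le\bar Q-E\Big[e_i+\frac{\mathrm{dist}(c_{A_i},Z)}{3W}\Big].\tag{5}$$

Averaging over $\sigma$ and then $\nu$ shows that the last term of (4) has mean, under $P_z$,
$$\frac{\theta r}2E_0\Big[(c_J-1+h)^+\prod_i\psi_i(z_i)\Big].\tag{6}$$

As the benchmark, offer $z_i$ to $A_i$ and as much as possible to every other product. This is a protection-level policy, and it attains equality in (4) and (5). When $\psi_i(z_i)\ne0$, it has $u_{F_i}=0$ if $\xi_i=\xi_i'=1$, and $u_{F_i}\ge3h$ otherwise. Since $c_J=\min_i(1-u_{F_i})$, its value of (6) is $12^{-r}a$, where
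$$a=\frac{\theta rh}{2K}.$$

**Information.** Call a season *regular* if $e_i<h$ and $\mathrm{dist}(c_{A_i},Z)<h$ for every $i$. We claim that
$$\sum_z|M^z|\le1\ \text{ always},\qquad\sum_z|M^z|\le1/K\ \text{ in a regular season}.\tag{7}$$

The outcomes consistent with an observation form a product set across the components and the two signs. The sign $\nu$ is observed exactly when $c_J>1-h$. Therefore
$$M^z=\nu\,1[c_J>1-h]\prod_im_i(z_i),$$
where $m_i$ is the conditional mean of $\psi_i$. In particular, (6) is at most $aK\,E_0|M^z|$. The first part of (7) follows from $\sum_{\zeta_0}|\psi_i(\zeta_0)|\le1$.

Now consider a regular season with $c_J>1-h$, and fix a component $i$. In penalty mode, $m_i=0$. Otherwise, $u_F<h$ and $e_i<h$, so
$$u_A+u_B>1-2h.$$
Let $z_0\in Z$ be within $h$ of $c_A$. We examine the signal outcomes that could produce this observation.

- If $\xi=-1$, then $u_A+u_B\le1-3h$, which is impossible.
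- If $\zeta>z_0$, or if $\zeta=z_0$ and $\xi'=-1$, then $u_A+u_B\le c_A+d_B<1-2h$, which is impossible.
- If $\zeta<z_0$ and $\xi=1$, then $u_A=\zeta+6h$. Both values of $d_B$ exceed the remaining capacity. The two values of $\xi'$ give the same observation and cancel in $m_i$.
- If $\zeta=z_0$ and $\xi=\xi'=1$, the observation is the same as in mask mode. This outcome has conditional probability at most $(1/(12n))/(1/3)=1/(4n)$.

Hence $\sum_{\zeta_0}|m_i(\zeta_0)|\le1/n$ for every $i$, which proves (7).

**Conclusion.** In an irregular season, the bracketed losses in (5) total at least $h/(12n)$. By the bound on $\theta$, this is at least $2aK^2$. Thus the regret of a season under $P_z$ is at least
$$a\,E_z\big[12^{-r}-K|M^z|\,1[\text{regular}]+K^2\,1[\text{irregular}]\big].$$

Stop at the $\lceil T/K^2\rceil$th irregular season. Let $X_z=0$ if that season occurs. Otherwise, let $X_z$ be the sum of $K|M_t^z|$ over regular seasons. By (7), that sum never exceeds $T$. Hence total regret is at least $a(12^{-r}T-E_zX_z)$.

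Again by (7), $\sum_zX_z\le T$, and Lemma 11 applies with $\mathcal I=3T/K^3$. Therefore
$$\mathrm{avg}_zE_zX_z\le\frac TK+\frac{\sqrt{3/2}}4\,12^{-r}T\le\frac{12^{-r}T}2.$$
The average regret is at least $12^{-r}aT/2$. For fixed $r$, this is a positive constant times $h\sqrt{KT}$, which has order
$$n^{r/2-1}\sqrt T\asymp T^{3r/(5r+2)}.\qquad∎$$

### C.3 Proof of Theorem 10(ii)

Let $C=1$, $n=N-1$, and $\beta=1/(2s)$. The first $n$ products have fare $1/2$. The last has fare $1$ and demand $H$. Under $P_0$, the signs $\xi_1,\dots,\xi_n,\sigma$ are independent and fair. Product $k\le n$ has demand $\beta$ if $\xi_k=1$, and $1$ otherwise.

For each $s$-element set $S\subseteq\{1,\dots,n\}$, let $\Psi^S=\prod_{k\in S}\xi_k$. Set $\theta=4^s/(4\sqrt T)$.

If low-fare sales are $w$, expected revenue under $P_S$ is at most $1/2-(\theta/2)E_0[\Psi^Sw]$. Opening only $S$ and the last product attains this bound, with $w=1-\frac12\,1[\xi_k=1\text{ for all }k\in S]$. This policy earns $1/2+\theta2^{-s-2}$.

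For any policy, let $I$ be the set of low-fare products offered more than $\beta$. Each sells at least $\beta$, so $|I|\le2s$. Only their signs are observed, so $|M^S|=1[S\subseteq I]$. The policy therefore earns at most $1/2+(\theta/2)P_S(S\subseteq I)$.

The fraction of alternatives contained in $I$ is at most $\binom{2s}s/\binom ns\le64^{-s}$. For $X_S=\sum_t1[S\subseteq I_t]$, Lemma 11 gives
$$\mathrm{avg}_SE_SX_S\le T\Big(64^{-s}+\frac{2^{-s}}{4\sqrt2}\Big)\le2^{-s-2}T.$$
The average regret is at least $\theta T2^{-s-3}=2^s\sqrt T/32$. ∎

## D Proof of Proposition 7

We reduce from maximum cut. Given a graph on $\{1,\dots,n\}$, take $C=N=n+1$, with fares and booking limits as in Appendix C.1. Put $x_u=b_u-u$ and
$$\Theta(b)=\sum_{\text{edges }uv}|x_u-x_v|-n\sum_u\mathrm{dist}(x_u,[0,1]).$$
Clipping the coordinates of $x$ to $[0,1]$ does not decrease $\Theta$, and every $x\in[0,1]^n$ gives nested limits. On this cube, $\Theta$ is the expected size of the cut obtained by thresholding $x$ at a uniform level. Thus $\max\Theta$ is the maximum cut size. Any $b$ with $\Theta(b)>\max\Theta-1$ yields a maximum cut by trying all thresholds.

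If only class $u$ has low-fare demand, of size $d$, then low-fare sales are $\min\{b_u,d\}$. If $u<v$ have demands $C$ and $v-u$, and the other low classes have none, then low-fare sales are $v+\min\{x_u,x_v\}$. Now
$$|x_u-x_v|=x_u+x_v-2\min\{x_u,x_v\},$$
$$\mathrm{dist}(x_u,[0,1])=u-\min\{b_u,u\}+b_u-\min\{b_u,u+1\}.$$
Up to a constant, $\Theta$ is therefore a sum of $m=O(n^2)$ terms $\pm w$, each $w$ being the low-fare sales for an integer demand vector.

A season earns $w/2$ if its high-fare demand is zero, and $C-w/2$ if that demand is $C$. We thus obtain a list of $m$ seasons whose average revenue is a constant plus $\Theta/(2m)$.

Run the supposed algorithm on independent uniform draws from this list. For polynomially large $T$, the expected average gap in $\Theta$ is below $1/2$. By Markov's inequality, some implemented vector then yields a maximum cut with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

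## References

Agarwal, A., P. Bartlett, M. Dama. 2010. Optimal allocation strategies for the dark pool problem. *AISTATS*.

Agarwal, A., R. Ghuge, V. Nagarajan, Z. Zhuo. 2024. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, revised version.

Auer, P., N. Cesa-Bianchi, Y. Freund, R. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

Ball, M., M. Queyranne. 2009. Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57.

Brumelle, S., J. McGill. 1993. Airline seat allocation with multiple nested fare classes. *Operations Research* 41.

Castiglioni, M., A. Lunghi, A. Marchesi. 2026. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.

Cesa-Bianchi, N., P. Gaillard, C. Gentile, S. Gerchinovitz. 2017. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

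Dani, V., T. Hayes, S. Kakade. 2007. The price of bandit information for online optimization. *NIPS*.

Huh, W. T., P. Rusmevichientong. 2006. Adaptive capacity allocation with censored demand data: Application of concave umbrella functions. Working paper.

Huh, W. T., P. Rusmevichientong. 2014. Online sequential optimization with biased gradients: Theory and applications to censored demand. *INFORMS Journal on Computing* 26.

Kunnumkal, S., H. Topaloglu. 2009. A stochastic approximation method for the single-leg revenue management problem with discrete demand distributions. *Mathematical Methods of Operations Research* 70.

Lan, Y., H. Gao, M. Ball, I. Karaesmen. 2008. Revenue management with limited demand information. *Management Science* 54.

Lugosi, G., M. Markakis, G. Neu. 2017. On the hardness of inventory management with censored demand data. arXiv:1710.05739.

Martin, M., P. Mertikopoulos, T. Rahier, H. Zenati. 2022. Nested bandits. arXiv:2206.09348.

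Robins, J., A. Rotnitzky. 1992. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*. Birkhäuser.

Robinson, L. 1995. Optimal and approximate control policies for airline booking with sequential nonmonotonic fare classes. *Operations Research* 43.

Talluri, K., G. van Ryzin. 2004. *The Theory and Practice of Revenue Management*. Springer.

van Ryzin, G., J. McGill. 2000. Revenue management without forecasting or optimization: An adaptive algorithm for determining airline seat protection levels. *Management Science* 46.
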